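# On the Dependence of the BiGAN Error on the Sizes of the Encoder and the Decoder

Claude

*Autonomous unpublished manuscript*

## Abstract

A bidirectional GAN (BiGAN) trains an encoder and a decoder against a single discriminator. Existing guarantees prescribe the sizes of both networks and give, at best, a Wasserstein-1 error of order $n^{-1/(s+\ell)}$. Here $n$ is the sample size, $s$ the intrinsic dimension of the data and $\ell$ the latent dimension. We ask how the error depends on the two sizes separately. For ReLU networks of logarithmic depth with $W_e$ encoder weights and $W_d$ decoder weights, we show that the worst-case error of a pair that minimizes the training loss within a sufficiently large constant factor is, up to logarithms,
$$1\wedge\Big(n^{-1/\ell}+(nW_e)^{-1/(s+\ell)}+\sqrt{W_e/n}+W_d^{-1/s}+(W_d\wedge n)^{\frac12-\frac1{s+\ell}}\,n^{-1/2}\Big).$$
No true encoder or decoder is assumed to exist. The best sizes give the rate $n^{-1/s^\sharp}$, where $s^\sharp=\max\{s+\frac{2\ell}{s+\ell},\,1+\frac{s+\ell}2,\,\ell\}\le\max\{s,\ell\}+1$. The rate $n^{-1/(s+\ell)}$ reappears when the decoder is large enough to interpolate the data, although interpolation is harmless for an ordinary GAN.

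## 1 Introduction

Generative adversarial networks (Goodfellow et al., 2014) learn a map from a latent space to the data space. Their bidirectional version (Donahue et al., 2017; Dumoulin et al., 2017) also learns a map in the opposite direction. It does so by matching the law of a data point and its code with the law of a generated point and its seed.

The statistical theory of ordinary GANs is well developed. Huang et al. (2022) obtained rates governed by the Minkowski dimension of the data. Chakraborty and Bartlett (2024a) replaced this by the Wasserstein dimension of Weed and Bach (2019), and showed that an interpolating generator attains the nearly minimax rate $n^{-1/s}$. Chae (2022) and Stéphanovitch et al. (2023) obtained faster rates for smooth generators.

Less is known about BiGANs. Liu et al. (2021) gave a bound of order $n^{-1/(d+\ell)}$ in the ambient dimension $d$, for a two-sample objective with a network discriminator. Chakraborty and Bartlett (2024a) obtained $n^{-1/(s+\ell)}$, assuming that a Hölder encoder-decoder pair matches the two joint laws exactly. They observed that this forces the data and latent supports to be homeomorphic, and asked whether it can be dropped. To our knowledge theirs is the best available bound. Analyses of other encoder-decoder models (Chakraborty and Bartlett, 2024b; Sun et al., 2024) concern different objectives. On the negative side, Arora et al. (2017) showed that a BiGAN with a small discriminator can be fooled by meaningless codes.

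The bound of Chakraborty and Bartlett (2024a) is asymmetric when the latent law is known. Encoder weights carry a statistical cost, decoder weights carry none, and the term $n^{-1/(s+\ell)}$ is present at all sizes. This raises a question that does not seem to have been studied. *Which of the two networks is responsible for the exponent $s+\ell$, and what is the error when their sizes are varied independently?*

**Contributions.**

- We determine the worst-case error of approximate BiGAN minimizers as a function of $(n,W_e,W_d)$, up to logarithms (Theorem 3). Each network can underfit and each can overfit, and the four effects follow different laws.
- We improve the exponent from $s+\ell$ to $s^\sharp\le(s\vee\ell)+1$. No choice of sizes guarantees a better exponent for all approximate minimizers (Corollary 4).
- We replace the existence of a true pair by a weak non-atomicity condition. This answers the question of Chakraborty and Bartlett (2024a) for the Wasserstein-1 loss and a uniform latent law.
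- We show that the decoder does carry a statistical cost, which grows to $n^{-1/(s+\ell)}$ as $W_d$ approaches $n$.

**Organization.** Section 2 sets up the problem. Section 3 states the assumptions and main results, and derives the upper bound from two lemmas. Section 4 treats the lower bounds and Section 5 concludes. Detailed proofs are in the appendices.

## 2 Background

**Notations.** The data space is $\mathcal X=[0,1]^d$, the latent space is $\mathcal Z=[0,1]^\ell$, and $\nu$ is the uniform law on $\mathcal Z$. Distances and balls refer to the $\ell_\infty$-norm, and $\mathcal W$ is the Wasserstein-1 distance. Push-forwards are written $T_\sharp\mu$, and $e_1$ is the first basis vector. A *dyadic scale* is a number $2^{-j}$ with $j\ge0$ an integer. We write $\mathcal N_\epsilon(\mu,t)$ for the least number of $\epsilon$-balls that cover a set of $\mu$-measure at least $1-t$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ never depend on $n$, $W_e$, $W_d$ or $\mu$.

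**Definition 1 (Network classes).** A ReLU network with layer widths $N_0,\dots,N_L$ has depth $L$ and $\sum_iN_iN_{i-1}$ weights. Fix a constant $\kappa$, and consider networks of depth at most $\kappa\log n$ whose weights and biases are bounded by $n^\kappa$. The class $\mathcal E$ consists of those that map $\mathcal X$ into $\mathcal Z$ and have at most $W_e$ weights. The class $\mathcal D$ consists of those that map $\mathcal Z$ into $\mathcal X$ and have at most $W_d$ weights.

This is the regime of depth and weight magnitude used by Chakraborty and Bartlett (2024a). Both classes are compact in the uniform norm.

### 2.1 Bidirectional GANs

Let $X_1,\dots,X_n$ be i.i.d. from a law $\mu$ on $\mathcal X$, with empirical measure $\hat\mu_n$. Put
$$P_E=(\mathrm{id},E)_\sharp\mu,\qquad \hat P_E=(\mathrm{id},E)_\sharp\hat\mu_n,\qquad Q_D=(D,\mathrm{id})_\sharp\nu .$$
The *risk* and the *training loss* of a pair are
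$$R(D,E)=\mathcal W(P_E,Q_D),\qquad \hat R(D,E)=\mathcal W(\hat P_E,Q_D).$$
Both are at most $1$, and both are 1-Lipschitz in each network for the uniform norm.

**Definition 2 (Approximate minimizers).** For $\lambda\ge1$, a pair in $\mathcal D\times\mathcal E$ is a *$\lambda$-minimizer* if $\hat R(D,E)\le\lambda\min_{\mathcal D\times\mathcal E}\hat R$. We write $\Delta_\lambda$ for the largest risk of a $\lambda$-minimizer.

A constant factor is a natural tolerance. Changing the norm, or passing from Lipschitz to bounded Lipschitz discriminators, already changes the loss by such a factor. An exact minimizer of any of these variants is therefore a $\lambda$-minimizer for some constant $\lambda$.

## 3 Theoretical Analyses

### 3.1 Assumptions

Fix $\ell\ge3$, a real number $s\in(2,d]$, and constants $a\in(0,1]$ and $A\ge1$. Let $\mathbb M_n$ be the set of laws $\mu$ on $\mathcal X$ that satisfy the following two conditions.

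**A1.** $\mathcal N_\epsilon(\mu,\epsilon^{s/(s-2)})\le A\epsilon^{-s}$ for all $\epsilon\in(0,1]$.

**A2.** $\mu(B(x,r))\le A\,n\,r^a$ for all $x$ and all $r>0$.

Condition A1 holds for some $A$ whenever $s$ exceeds the upper Wasserstein dimension $d_1^\ast(\mu)$, directly from the definition of that dimension.

Condition A2 is a quantitative absence of atoms, and $a$ may be arbitrarily small. Some such condition is needed, because an atom of $\mu$ keeps $E_\sharp\mu$ away from $\nu$ for every $E$. It is much weaker than the existence of a true pair: if $\tilde E_\sharp\mu=\nu$ for an $\alpha$-Hölder map $\tilde E$ with $\alpha\le1$, then $\mu(B(x,r))\le Cr^{\alpha\ell}$.

### 3.2 Main Results

Write $\Phi(N)=N^{\frac12-\frac1{s+\ell}}\,n^{-1/2}$ and
$$\rho=1\wedge\Big(n^{-1/\ell}+(nW_e)^{-1/(s+\ell)}+\sqrt{W_e/n}+W_d^{-1/s}+\Phi(W_d\wedge n)\Big).$$

**Theorem 3 (Error rate at all network sizes).** There are constants $\kappa_0,\lambda_0$ depending on $(d,\ell,s,a,A)$, and $A_0$ depending on $(d,s)$, with the following property. For fixed $\kappa\ge\kappa_0$, all large $n$ and all $W_e,W_d\ge\log^2n$:

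(a) for every fixed $\lambda\ge1$,
$$\sup_{\mu\in\mathbb M_n}\mathbb E\Delta_\lambda\lesssim\rho\log^2n;$$

(b) if $\lambda\ge\lambda_0$ and $A\ge A_0$,
$$\sup_{\mu\in\mathbb M_n}\mathbb E\Delta_\lambda\gtrsim\rho/\log n .$$

The two sizes enter $\rho$ separately, so they can be tuned separately. Put $s_e=1+\frac{s+\ell}2$ and $s_d=s+\frac{2\ell}{s+\ell}$. The two encoder terms balance at $W_e\asymp n^{1-2/s_e}$, with value $n^{-1/s_e}$. The two decoder terms balance at $W_d\asymp n^{s/s_d}$, with value $n^{-1/s_d}$. Since $s_d-s_e=(s-\ell)(\frac12-\frac1{s+\ell})$ and $s_e-\ell=\frac{s+2-\ell}{2}$, we obtain the following.

**Corollary 4 (Best exponent).** Under the conditions of Theorem 3(b), the quantity $\inf_{W_e,W_d\ge\log^2 n}\sup_{\mu\in\mathbb M_n}\mathbb E\Delta_\lambda$ equals $n^{-1/s^\sharp}$ up to logarithmic factors, with $s^\sharp$ as follows.

| Latent dimension | $s^\sharp$ | Limiting factor |
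|---|---|---|
| $\ell\le s$ | $s+\frac{2\ell}{s+\ell}$ | the decoder |
| $s\le\ell\le s+2$ | $1+\frac{s+\ell}{2}$ | the encoder |
| $\ell\ge s+2$ | $\ell$ | covering $\mathcal Z$ with $n$ codes |

The upper bound holds for every $\lambda\ge1$, and in particular for exact minimizers.

**Comparison with earlier rates.** For the Wasserstein-1 loss, the exponent of Chakraborty and Bartlett (2024a) is at least $s+\ell$, however smooth the true pair is. Corollary 4 is polynomially faster for all $s>2$ and $\ell\ge3$, and needs no true pair. When $s=\ell$, the rate improves from $n^{-1/(2\ell)}$ to $n^{-1/(\ell+1)}$. It is attained with $W_e\asymp n^{(\ell-1)/(\ell+1)}$ and $W_d\asymp n^{\ell/(\ell+1)}$.

**Network sizes.** Since $\Phi(n)=n^{-1/(s+\ell)}$, the earlier exponent is sharp once $W_d\ge n$, even with the best encoder size. It is also sharp for an encoder of polylogarithmic size, even with the best decoder size. An encoder with $W_e\ge n$ admits approximate minimizers of constant risk. In contrast, every approximate minimizer of the ordinary GAN loss over an interpolating class has error of order $n^{-1/s}$, and $s^\sharp>s$ for every $\ell$.

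### 3.3 Proof of the Upper Bound

#### 3.3.1 Error Decomposition

By Definition 2,
$$\Delta_\lambda\le\lambda\min_{\mathcal D\times\mathcal E}\hat R+\sup_{\mathcal D\times\mathcal E}(R-\hat R).\tag{1}$$
It matters that the second term is one-sided. The usual bound $\sup_E\mathcal W(P_E,\hat P_E)$ can be of order $n^{-1/(s+\ell)}$ even for very small encoders. However, the encoders responsible for this have a large training loss unless the decoder can memorize the sample. Theorem 3(a) follows from (1) and the next two lemmas.

#### 3.3.2 Bounding the Training Loss

**Lemma 5.** For $\mu\in\mathbb M_n$, $\ \mathbb E\min_{\mathcal D\times\mathcal E}\hat R\lesssim\rho\log n$.

The encoder in the proof divides the data into groups of equal mass and spreads each group uniformly over its own latent cube. The decoder is a randomized look-up table. Each network extracts the randomness it needs from its input.

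Noise-reading encoders and table decoders go back to Arora et al. (2017), who planted the noise in the data. Bailey and Telgarsky (2018) used tent maps to manufacture noise from a uniform input. Lemma 12 below does this under A2 alone.

#### 3.3.3 Generalization Gap

**Lemma 6.** For $\mu\in\mathbb M_n$, $\ \mathbb E\sup_{\mathcal D\times\mathcal E}(R-\hat R)\lesssim\rho\log^2n$.

A one-sided bound involves only one optimal dual potential for each pair. Chae (2022) and Stéphanovitch et al. (2023) used such potentials to design small discriminator classes. Here the discriminator remains the full Lipschitz class. We split each potential into scales, and at each scale we count either decoders or sign patterns, whichever are fewer. This produces $\Phi(W_d\wedge n)$ in place of $\sqrt{W_d/n}$.

## 4 Lower Bounds

We treat the five terms of $\rho$ in turn, under the conditions of Theorem 3(b).

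**Lemma 7.** Every pair satisfies $\hat R\ge n^{-1/\ell}/8$. If $\lambda\ge2$, then $\Delta_\lambda\ge\frac15\min_{\mathcal D\times\mathcal E}(R+\hat R)$.

**Proposition 8 (Small decoders).** If $W_d\le n$, there is $\mu\in\mathbb M_n$ for which every pair in $\mathcal D\times\mathcal E$ has $R\gtrsim(W_d\log^2n)^{-1/s}$.

**Proposition 9 (Small encoders).** If $W_e\le n$, there is $\mu\in\mathbb M_n$ for which, almost surely, every pair in $\mathcal D\times\mathcal E$ has $R+\hat R\gtrsim(nW_e\log^2n)^{-1/(s+\ell)}$.

Here $\mu$ has more heavy cells than the encoder can remember. To make its codes uniform, the encoder must spread the heavy cells widely. It then spreads the light cells as well, and $n$ points cannot cover the resulting joint law.

**Proposition 10 (Large encoders).** There is $\mu\in\mathbb M_n$ with $\mathbb E\Delta_\lambda\gtrsim\sqrt{(W_e\wedge n)/n}$.

**Proposition 11 (Large decoders).** There is $\mu\in\mathbb M_n$ with $\mathbb E\Delta_\lambda\gtrsim\Phi(W_d\wedge n)$.

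In the last example, a fixed encoder of logarithmic size arranges the joint law into $N\asymp W_d\wedge n$ pieces that are $N^{-1/(s+\ell)}$ apart. The decoder memorizes their empirical frequencies, whose errors add up to $\sqrt{N/n}$. The product of these two quantities is $\Phi(N)$.

These statements prove Theorem 3(b). Indeed, if $W_d>n$ then $W_d^{-1/s}\le\Phi(n)$, and if $W_e>n$ then Proposition 10 already gives a constant lower bound.

## 5 Discussions and Conclusion

The exponent $s+\ell$ is not intrinsic to bidirectional training. It is the cost of a decoder that is too large or an encoder that is too small. With both sizes tuned, the exponent exceeds $s\vee\ell$ by at most one.

The lower bound concerns the worst approximate minimizer. It limits every guarantee that relies only on the training loss being optimal up to a constant factor. It does not exclude that exact minimizers, or the pairs selected by a particular algorithm or penalty, do better. We have also treated only the Wasserstein-1 loss and a known uniform latent law with $\ell\ge3$. Smoother discriminators and finite latent samples are natural next cases.

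## Appendix A. Network Constructions

Fix a constant $b$. A *scheme of size $N$* is a map $f(y,u)$, with $y\in[0,1]^p$, $u\in[0,1]^{p'}$ and $p,p'\le b$, computed as follows. Starting from the coordinates of $(y,u)$, one forms at most $b$ further numbers, $q$ of which are the output. Each new number is one of:

- an affine combination of earlier numbers;
- the floor of an earlier number;
- a step function, with at most $N$ jumps, of an earlier number.

The size $N$ and all coefficients, jump locations and step values are bounded by $n^b$.

Let $Y\sim\gamma$, and let $U$ be uniform and independent of $Y$. The law $\gamma$ is *admissible* if $\gamma(B(y,r))\le n^br^a$ for all $y$ and $r$, every argument of a floor or step function has a density bounded by $n^b$, and $f(Y,U)\in[0,1]^q$ almost surely. In our applications $b$ depends only on $d$ and $\ell$.

**Lemma 12.** Given a scheme of size $N$ and one or two admissible laws, there is a ReLU network $F:[0,1]^p\to[0,1]^q$ such that, under each of these laws,
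$$\mathcal W\big(\mathrm{law}(Y,F(Y)),\ \mathrm{law}(Y,f(Y,U))\big)\le1/n .$$
It has depth $O(\log n)$, $O(N+\log n)$ weights, and parameters bounded by $n^{O(1)}$. The constants depend only on $a$ and $b$.

*Proof.* Let $\sigma(t)=t\vee0$ and $\tau(t)=\mathrm{dist}(t,\mathbb Z)$. On $[0,1]$, the $j$-fold iterate of the tent map is $2\tau(2^{j-1}t)$. Hence, on $[-n^{O(1)},n^{O(1)}]$, a network of constant width and depth $O(\log n)$ computes $\tau$ exactly.

*Step 1: removing the jumps.* Let $\eta\in(0,1/2)$. Replace each jump of a step function by a ramp of width $\eta$. This takes one hidden layer of width $O(N)$. Replace the floor by
$$t\mapsto t-\tau(t)-\sigma\Big(1-2\tau(t)-\sigma\big(\tfrac{\tau(t+\eta)-\tau(t)}{\eta}\big)\Big).$$
This function is $O(1/\eta)$-Lipschitz. Unless $t$ is within $\eta$ of $\frac12\mathbb Z$, the difference quotient is $\pm1$ and the function equals $\lfloor t\rfloor$. Clip the output to $[0,1]^q$ and call the resulting map $\tilde f$.

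The maps $f$ and $\tilde f$ agree unless some argument in the exact computation is within $\eta$ of one of $n^{O(1)}$ points. By admissibility, this has probability at most $1/(2n)$ for a suitable $\eta=n^{-O(1)}$. The map $(y,u)\mapsto(y,\tilde f(y,u))$ is then $\Lambda_0$-Lipschitz with $\Lambda_0=n^{O(1)}$.

Carry earlier numbers forward as $t=\sigma(t)-\sigma(-t)$, and put layers of constant width on both sides of each wide layer. This realizes $\tilde f$ within the stated size.

*Step 2: extracting the noise.* Let $\Theta(y)=\Omega y+\theta\bmod1$. Here the entries of the $p'\times p$ matrix $\Omega$ are independent and uniform on $[0,\Lambda]$, and $\theta$ is independent and uniform on $[0,1)^{p'}$. Each $\Theta(y)$ is uniform and independent of $\Omega$.

A uniform variable on an interval of length $L$ has, modulo 1, a density at most $1+1/L$. So if $\|y-y'\|\ge\Lambda^{-1/2}$, the pair $(\Theta(y),\Theta(y'))$ has a density at most $(1+\Lambda^{-1/2})^{p'}$. For cubes $B$ and $B'$, the random mass $\gamma\{y\in B:\Theta(y)\in B'\}$ therefore has mean $\gamma(B)|B'|$ and variance $O(\Lambda^{-1/2}+n^b\Lambda^{-a/2})$. Summing over a grid of side $1/m$ gives
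$$\mathbb E_{\Omega,\theta}\,\mathcal W\big(\mathrm{law}(Y,\Theta(Y)),\ \gamma\otimes\mathrm{Unif}\big)\lesssim m^{-1}+m^{p+p'}n^{b/2}\Lambda^{-a/4}.$$

Take $m$, and then $\Lambda$, to be large powers of $n$, and add the bounds for the two laws. Some $(\Omega,\theta)$ then makes both distances at most $1/(4n\Lambda_0)$. The map $2\tau$ is 2-Lipschitz and preserves the uniform law on $[0,1]$. So $F(y)=\tilde f\big(y,2\tau(\Omega y+\theta)\big)$ has the required properties. ∎

We choose $\kappa_0$ to accommodate these networks. For an integer $k$, divide $\mathcal Z$ into $k^\ell$ cubes $C_j$ of side $1/k$. Let $z_j$ be the lower corner of $C_j$, and $\nu_j$ the uniform law on it.

**Lemma 13 (Table decoders).** Suppose $Q=\sum_{t=1}^N\pi_t\,\delta_{x_t}\otimes\nu_{j_t}$ is a law on $\mathcal X\times\mathcal Z$ with second marginal $\nu$, and $N\le n$. Then some decoder with $O(N+\log n)$ weights has $\mathcal W(Q_D,Q)\le1/n$.

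*Proof.* Compute the integer label $j(z)$ of the cube containing $z$ from the floors of the coordinates of $kz$, and put $v=j(z)+u$. Divide each $[j,j+1)$ into intervals of lengths $k^\ell\pi_t$, one for each $t$ with $j_t=j$. Output $x_t$ when $v$ lies in the interval belonging to $t$. This is a scheme of size $O(N)$ for which $\nu$ is admissible, and the joint law of its output and input is $Q$. Apply Lemma 12. ∎

## Appendix B. Proofs from Section 3

A minimum is at most a weighted geometric mean, so for all $h,N>0$,
$$h\sqrt{\min\{h^{-(s+\ell)},N\}/n}\le\Phi(N).\tag{2}$$

**Lemma 14.** Assume A1, and let $n^{-1/(s\vee\ell)}\le\delta\le h\le1$ with $h$ a dyadic scale. There is a union $S_h$ of dyadic cubes of side $h$ such that $\mu(S_h^c)\le\delta/h$ and $S_h\times\mathcal Z$ consists of $O\big(h^{-(s+\ell)}+n\delta^2/h^2\big)$ cubes of side $h$.

*Proof.* Apply A1 with $\epsilon=h\wedge(\delta/h)^{(s-2)/s}$, and take the cubes that meet the covering balls. The uncovered mass is at most $\delta/h$, and there are $O(h^{-s}+(h/\delta)^{s-2})$ cubes. Multiply by $h^{-\ell}$ and note that
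$$(h/\delta)^{s-2}h^{-\ell}=(\delta/h)^2\,h^{s-\ell}\delta^{-s}\le(\delta/h)^2\,\delta^{-(s\vee\ell)}\le n\delta^2/h^2.\qquad∎$$

### B.1 Proof of Lemma 5

Let $\rho_0=n^{-1/\ell}+(W_d\wedge n)^{-1/s}+(nW_e)^{-1/(s+\ell)}$, so that $\rho_0\lesssim\rho$. Let $C_1$ be a large constant. If $C_1\rho_0>1/2$, there is nothing to prove. Otherwise choose a dyadic scale $\delta\in[C_1\rho_0,2C_1\rho_0)$, and note that $\delta\ge n^{-1/(s\vee\ell)}$. Put
$$k=\big\lceil(n\delta^{s+\ell})^{-1/\ell}\big\rceil,\qquad M=k^\ell .$$
Then
$$M\le2^\ell\big(1\vee C_1^{-(s+\ell)}W_e\big),\qquad M\le2^\ell\delta^{-s},\qquad\delta^{-s}\le C_1^{-s}(W_d\wedge n).\tag{3}$$

*The encoder.* Let $X\sim\mu$, and let $U,U_0,U'$ be independent of $X$ and of each other, and uniform on $[0,1]^d$, $[0,1]$ and $[0,1]^\ell$ respectively. Round $X$ to the grid point $X'=\delta\lfloor X/\delta+U\rfloor\in\mathcal X$. Let $\iota(X')$ be the integer whose digits in base $1+1/\delta$ are the coordinates of $X'/\delta$.

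The variable $V=\iota(X')+U_0$ has a density at most 1. Divide the line into $M$ intervals of equal probability under $V$. Let $J$ index the interval containing $V$, and set $Z=z_J+U'/k$. Then $Z\sim\nu$.

This is a scheme of size $M$, and $\mu$ is admissible by A2. By Lemma 12 and (3), if $C_1$ is large there is $E\in\mathcal E$ with $\mathcal W(P_E,\mathrm{law}(X,Z))\le1/n$.

*The decoder.* By A1 with $\epsilon=\delta$, there is a set $\Sigma$ of $O(\delta^{-s})$ grid points with $\mathbb P(X'\notin\Sigma)\le\delta$. Let $X''=X'$ if $X'\in\Sigma$, and $X''=0$ otherwise. Let $Q$ be the law of $(X'',Z)$. Then $\mathcal W(P_E,Q)\le2\delta+1/n$.

The points of $\Sigma$ correspond to disjoint intervals of values of $V$, and so do the values of $J$. Hence $(X'',J)$ takes $N\le|\Sigma|+2M\lesssim\delta^{-s}$ values with positive probability. Given $(X'',J)$, the code $Z$ has law $\nu_J$. By Lemma 13 and (3), if $C_1$ is large then $N\le W_d\wedge n$ and some $D\in\mathcal D$ has $\mathcal W(Q_D,Q)\le1/n$.

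*The training loss.* Couple each $(X_i,E(X_i))$ optimally with a draw from $Q$, independently over $i$. If $\hat Q$ is the empirical measure of these draws, then
$$\mathbb E\hat R(D,E)\le\mathbb E\mathcal W(\hat Q,Q)+2\delta+2/n .$$

Fix a dyadic scale $h\ge\delta$. All of $Q$ is carried by $O(N+N(kh)^{-\ell})$ cubes of side $h$, and
$$N(kh)^{-\ell}\lesssim n(\delta/h)^\ell\le n\delta^2/h^2 .$$
Also, if $X\in S_h$ then $X''$ is either $0$ or within $h$ of $S_h$. By Lemma 14, all but mass $\delta/h$ of $Q$ is therefore carried by $O(h^{-(s+\ell)}+n\delta^2/h^2)$ cubes. The smaller of these two families has
$$K_h\lesssim\min\{h^{-(s+\ell)},N\}+n\delta^2/h^2$$
members. Lemma 16 and (2) now give $\mathbb E\mathcal W(\hat Q,Q)\lesssim(\delta+\Phi(N))\log n\lesssim\rho\log n$. ∎

### B.2 Proof of Lemma 6

We may assume $W_e\le n$, since otherwise $\rho=1$. Take $1/n$-nets of $\mathcal D$ and $\mathcal E$, with cardinalities $e^{H_d}$ and $e^{H_e}$. By Lemma 17, we can arrange $H_e\lesssim W_e\log^2n$ and $H_d\wedge n\lesssim(W_d\wedge n)\log^2n$. Restricting the supremum to the nets costs at most $4/n$.

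For each pair in the nets, fix a 1-Lipschitz function $\psi=\psi^{D,E}$ with $R(D,E)=\int\psi\,d(P_E-Q_D)$. It does not depend on the sample. Since $\hat R(D,E)\ge\int\psi\,d(\hat P_E-Q_D)$,
$$R(D,E)-\hat R(D,E)\le\int\psi\,d(P_E-\hat P_E).$$

Let $\delta$ be the smallest dyadic scale that is at least $n^{-1/(s\vee\ell)}$, so that $\delta\lesssim\rho$. On each dyadic cube of side $h$, let $\psi_h$ equal the value of $\psi$ at the lower corner. Put $g_h=\psi_h-\psi_{2h}$. Then
$$\psi=\psi_1+\sum_{\delta\le h\le1/2}g_h+(\psi-\psi_\delta).$$
Here $\psi_1$ is constant and $|\psi-\psi_\delta|\le\delta$. Each $g_h$ is constant on cubes of side $h$ and satisfies $|g_h|\le h$.

For all pairs at once, the part of $g_h$ outside $S_h\times\mathcal Z$ contributes at most $h(\mu+\hat\mu_n)(S_h^c)$. This has expectation at most $2\delta$. It remains to bound
$$\zeta_h=\max_{D,E}\int_{S_h\times\mathcal Z}g_h^{D,E}\,d(P_E-\hat P_E).$$

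By Hoeffding's lemma, the expected maximum of the empirical deviations of $m$ fixed functions bounded by $h$ is at most $h\sqrt{2\log m/n}$. We use this in two ways.

- Counting pairs gives $\log m=H_e+H_d$.
- Let $K_h$ be the number of cubes in $S_h\times\mathcal Z$. On this set, $g_h$ is a convex combination of the $2^{K_h}$ functions equal to $\pm h$ on each cube. Counting these together with the encoders gives $\log m\le H_e+K_h$.

In addition, $\zeta_h\le2h$. By Lemma 14 and (2),
$$\mathbb E\zeta_h\lesssim h\sqrt{H_e/n}+h\sqrt{\min\{K_h,H_d,n\}/n}\lesssim h\sqrt{H_e/n}+\Phi(H_d\wedge n)+\delta\lesssim\rho\log n .$$
Summing over the $O(\log n)$ scales proves the lemma. ∎

## Appendix C. Proofs from Section 4

**A family of targets.** Fix a compact set $\Gamma\subset[0,1/2]^d$ whose $\epsilon$-covering numbers are of order $\epsilon^{-s}$. A product of $d$ self-similar Cantor sets of dimension $s/d$ will do, or a cube if $s=d$. Round its points down to the grid $n^{-1}\mathbb Z^d$ to obtain a set $\Gamma_n$. By rounding a $2h$-separated subset of $\Gamma$, we see that for $1/n\le h\le1$,
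$$\Gamma_n\text{ contains an }h\text{-separated set of at least }c_0h^{-s}\text{ points.}\tag{4}$$

A *comb* is the law of $X=\xi+Te_1/n$, where $T$ is uniform on $[0,1)$ and $\xi$ is a random point of $\Gamma_n$ that may depend on $T$.

Every comb belongs to $\mathbb M_n$ when $A\ge A_0$. Indeed, $T$ is the fractional part of $n$ times the first coordinate of $X$, so a ball of radius $r$ has mass at most $2nr$. For $\epsilon\ge1/n$, the support is covered by $O(\epsilon^{-s})$ balls of radius $\epsilon$. For $\epsilon<1/n$, it is covered by $O(n^s/(n\epsilon))=O(\epsilon^{-s})$ such balls.

### C.1 Proof of Lemma 7

With $r=\frac12(2n)^{-1/\ell}$, the $r$-neighbourhood of the $n$ codes has $\nu$-measure at most $1/2$. Hence $\hat R\ge r/2\ge n^{-1/\ell}/8$.

Now let $(D,E)$ be an exact minimizer, with $t=\hat R(D,E)$. The encoder $E'=(1-t)E$ lies in $\mathcal E$ and satisfies $\hat R(D,E')\le2t$. The first coordinate of $E(X)$ has mean at most $\frac12+R(D,E)$, while the first coordinate has mean $\frac12$ under $\nu$. Therefore
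$$R(D,E')\ge\tfrac12-(1-t)\big(\tfrac12+R(D,E)\big)\ge t/2-R(D,E).$$
Both pairs are 2-minimizers. So $\Delta_\lambda\ge t/4$ and $\Delta_\lambda\ge R(D,E)$, which gives $5\Delta_\lambda\ge R(D,E)+t$. ∎

### C.2 Proof of Proposition 8

Let $h=c(W_d\log^2n)^{-1/s}$. By (4), choose $2m\asymp h^{-s}$ points of $\Gamma_n$ that are $h$-separated, and arrange them in $m$ pairs. Each $\omega\in\{0,1\}^m$ selects one point from each pair. Let $\mu_\omega$ be the comb in which $\xi$ is uniform on the selected points and independent of $T$.

By the Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9), there are at least $2^{m/8}$ vectors $\omega$ at mutual Hamming distance at least $m/8$. The corresponding combs are at mutual distance at least $(h-1/n)/8\ge h/16$.

If $c$ is small, these combs outnumber a $1/n$-net of $\mathcal D$, by Lemma 17. So one of them is at distance at least $h/32$ from $D_\sharp\nu$ for every $D$ in the net. For this $\mu$, every pair has $R\ge\mathcal W(\mu,D_\sharp\nu)\ge h/32-1/n$. ∎

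### C.3 Proof of Proposition 9

Take a $1/n$-net of $\mathcal E$ with cardinality $e^{H_e}$, and an integer $M>8H_e$ with $M\asymp W_e\log^2n$. Put $h=c(nM)^{-1/(s+\ell)}$, with $c$ small. Let $\Xi\subset\Gamma_n$ be $h$-separated, with $K=|\Xi|\ge c_0h^{-s}$. For $\xi\in\Xi$, let $\mu_\xi$ be uniform on the segment from $\xi$ to $\xi+e_1/n$.

Call $\xi$ *concentrated* for $E$ if some set $Z_\xi\subset\mathcal Z$ of at most $8n/K$ points satisfies
$$\mu_\xi\{x:\mathrm{dist}(E(x),Z_\xi)<h/3\}\ge1/2 .$$
The distance to the empty set is taken to be infinite.

Draw $\xi_1,\dots,\xi_M$ independently and uniformly from $\Xi$. If at least half of $\Xi$ is concentrated for $E$, then at least $M/4$ of the draws are concentrated, except with probability at most $e^{-M/8}$. Since $M>8H_e$, we can fix draws for which this implication holds for every $E$ in the net. Define the comb
$$\mu=\frac1{2K}\sum_{\xi\in\Xi}\mu_\xi+\frac1{2M}\sum_{i=1}^M\mu_{\xi_i}.$$
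Let $E$ belong to the net, and let $D$ be arbitrary.

*Case 1: at least half of $\Xi$ is concentrated.* Let $Z^\ast$ be the union of the sets $Z_{\xi_i}$ over the concentrated draws. The law $E_\sharp\mu$ puts mass at least $1/16$ within $h/3$ of $Z^\ast$. The $h$-neighbourhood of $Z^\ast$ has $\nu$-measure at most
$$(2h)^\ell\,8nM/K\le2^{\ell+3}c^{s+\ell}/c_0\le1/32 .$$
Thus mass $1/32$ must move by at least $2h/3$, and $R\ge\mathcal W(E_\sharp\mu,\nu)\ge h/48$.

*Case 2: less than half of $\Xi$ is concentrated.* At most $K/8$ segments contain more than $8n/K$ observations. So at least $3K/8$ segments are not concentrated and contain at most $8n/K$ observations.

On each such segment, at least half of $\mu_\xi$ receives a code at distance at least $h/3$ from the codes of the observations on that segment. Observations on other segments are at distance at least $h-1/n\ge h/3$ in $\mathcal X$. Hence $P_E$ puts mass at least $3/32$ at distance at least $h/3$ from the support of $\hat P_E$. This gives $R+\hat R\ge\mathcal W(P_E,\hat P_E)\ge h/32$.

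Passing from the net to $\mathcal E$ costs $2/n=o(h)$. ∎

### C.4 A Criterion for Overfitting

**Lemma 15.** Suppose a random pair in $\mathcal D\times\mathcal E$ satisfies $\mathbb E\hat R\le Cn^{-1/\ell}$ and $R\ge V-V'$, where $V,V'\ge0$ and
$$\mathbb EV\ge cr,\qquad\mathbb EV^2\le Cr^2,\qquad\mathbb EV'\le Cn^{-1/\ell}.$$
Then $\mathbb E\Delta_\lambda\gtrsim r$ for all $\lambda\ge\lambda_0(c,C)$.

*Proof.* By Lemma 7 and Markov's inequality, the pair fails to be a $\lambda$-minimizer with probability at most $8C/\lambda$. By the Cauchy–Schwarz inequality, $\mathbb E\Delta_\lambda\ge cr-Cr\sqrt{8/\lambda}-Cn^{-1/\ell}$. Take $\lambda$ large, and use $n^{-1/\ell}\le40\Delta_\lambda$ from Lemma 7. ∎

### C.5 Proof of Proposition 10

Let $\mu$ be uniform on the segment $[0,1]e_1$, which we identify with $[0,1]$. This law lies in $\mathbb M_n$. Let $D(z)$ be the first coordinate of $z$. Put $M=\lfloor c(W_e\wedge n)\rfloor$, with $c$ small. If $M<n^{1/\ell}$, then $\sqrt{M/n}\le n^{-1/\ell}$ and Lemma 7 suffices. So assume $M\ge n^{1/\ell}$.

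*The encoder.* Divide $[0,1]$ into $M$ equal intervals $I_j$, and halve each of them. Let $n_j^+\ge n_j^-$ be the numbers of observations in the fuller and the emptier half, and let $n_j=n_j^++n_j^-$. Let $\tilde\mu$ spread the empirical mass of each half uniformly over that half.

Let $G$ contain, for each $j$, the emptier half and the adjacent fraction $q_j=(n_j^+-n_j^-)/(2n_j^+)$ of the fuller half, where $0/0=0$. Then $\tilde\mu(G\cap I_j)=\tilde\mu(I_j)/2$. Consider the scheme
$$f(x,u)=\Big(x,\ \frac{\mathbb 1_G(x)+u_2}{2},\ u_3,\dots,u_\ell\Big).$$
It has size $O(M)$, and both $\mu$ and $\tilde\mu$ are admissible. Apply Lemma 12 to its last $\ell-1$ coordinates, and carry the first coordinate along exactly. For small $c$, this gives an encoder $E\in\mathcal E$ that depends only on the counts. Since $D(E(x))=x$ on the segment,
$$\hat R(D,E)=\mathcal W(E_\sharp\hat\mu_n,\nu),\qquad R(D,E)=\mathcal W(E_\sharp\mu,\nu).$$

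*The training loss.* Given which half each observation falls in, $E$ is fixed and the observations are independent with average law $\tilde\mu$. So Lemma 16 gives $\mathbb E\mathcal W(E_\sharp\hat\mu_n,E_\sharp\tilde\mu)\lesssim n^{-1/\ell}$.

Under $\tilde\mu$, and conditionally on $x\in I_j$, the last $\ell-1$ coordinates of $f$ are uniform. Hence
$$\mathcal W(E_\sharp\tilde\mu,\nu)\le\frac1n+\frac1M+\mathcal W(\tilde\mu,\mu)\le\frac1n+\frac2M+\mathcal W(\hat\mu_n,\mu).$$
The last term has expectation $O(n^{-1/2})$. Thus $\mathbb E\hat R\lesssim n^{-1/\ell}$.

*The risk.* Under $\mu$, the second coordinate of $f$ has mean $\frac12+\frac1{4M}\sum_jq_j$. Put $r_j=(n_j^+-n_j^-)/n_j\le2q_j$. Then $R\ge V-1/n$, where $V=\frac1{8M}\sum_jr_j$.

Given $n_j\ge1$, the variable $r_j$ is the absolute value of an average of $n_j$ random signs. Its second moment is $1/n_j$, and its mean is at least $(2n_j)^{-1/2}$ by Khintchine's inequality. The count $n_j$ is binomial with mean $n/M\ge1$, so
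$$\mathbb E\big[\mathbb 1_{n_j\ge1}/n_j\big]\le2M/n,\qquad\mathbb P(1\le n_j\le4n/M)\ge1-e^{-1}-\tfrac14>\tfrac13 .$$
Therefore $\mathbb EV\gtrsim\sqrt{M/n}$ and $\mathbb EV^2\lesssim M/n$. Apply Lemma 15. ∎

### C.6 Proof of Proposition 11

For an integer $q$, put $m=\lfloor(c_0q^s)^{1/\ell}\rfloor$, $k=qm$ and $N=k^\ell$. Take the largest $q$ with $N\le c(W_d\wedge n)$, where $c$ is small. For large $n$ we have $m\ge2$ and $N\asymp q^{s+\ell}\asymp W_d\wedge n$.

*The target and the encoder.* By (4), there are $1/q$-separated points $\xi_v\in\Gamma_n$, indexed by $v\in\{0,\dots,m-1\}^\ell$. Index the latent cubes by $i\in\{0,\dots,k-1\}^\ell$, so that $z_i=i/k$. Put $x_i=\xi_{i\bmod m}$.

The $N$ pieces $\{x_i\}\times C_i$ are at mutual distance at least $1/(2q)$. Indeed, two pieces either have different points $\xi_v$, or their cubes are at least $(m-1)/k$ apart.

Let $I$ be the vector of the first $\ell$ base-$k$ digits of $T$, and let $\mu$ be the comb with $\xi=x_I$. One floor recovers $T$ from $X$, and $\ell$ more floors recover $I$. So the output $(I+U)/k$ is given by a scheme without step functions, for which $\mu$ is admissible. Lemma 12 gives a fixed $E\in\mathcal E$ with
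$$\mathcal W(P_E,P)\le2/n,\qquad\text{where }P=\frac1N\sum_i\delta_{x_i}\otimes\nu_i .$$
Couple the data with $n$ independent draws from $P$, whose empirical measure $\hat P$ satisfies $\mathbb E\mathcal W(\hat P_E,\hat P)\le2/n$. Let $w_i$ be the fraction of these draws in piece $i$, and put $P_w=\sum_iw_i\,\delta_{x_i}\otimes\nu_i$.

*The decoder.* The measure $\sum_iw_i\delta_{z_i}$ is the empirical measure of $n$ draws from $\frac1N\sum_j\delta_{z_j}$. By Lemma 16, the expected distance between these two measures is $O(n^{-1/\ell})$.

Choose an optimal plan $(\pi_{ij})$ between them that is a vertex of the transportation polytope. It has fewer than $2N$ nonzero entries. The law $Q=\sum_{i,j}\pi_{ij}\,\delta_{x_i}\otimes\nu_j$ has second marginal $\nu$. Translating cubes according to $\pi$ shows that $\mathbb E\mathcal W(P_w,Q)\lesssim n^{-1/\ell}$. For small $c$, Lemma 13 gives $D\in\mathcal D$ with $\mathcal W(Q_D,Q)\le1/n$.

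*The training loss.* Apply Lemma 16 inside each piece, and then Hölder's inequality:
$$\mathbb E\big[\mathcal W(\hat P,P_w)\mid w\big]\lesssim\frac1k\sum_{i:\,w_i>0}w_i(nw_i)^{-1/\ell}\le\frac{N^{1/\ell}}{k}\,n^{-1/\ell}=n^{-1/\ell}.$$
The triangle inequality along $\hat P_E,\hat P,P_w,Q,Q_D$ gives $\mathbb E\hat R(D,E)\lesssim n^{-1/\ell}$.

*The risk.* Since the pieces are separated,
$$\mathcal W(P,P_w)\ge V:=\frac1{4q}\sum_i|w_i-1/N| .$$
Hence $R\ge V-V'$, with $V'=\mathcal W(P_w,Q)+3/n$.

The centred binomial variable $B=n(w_i-1/N)$ has variance $v\asymp n/N$, with $v\ge1/2$, and $\mathbb EB^4\le3v^2+v$. By Hölder's inequality, $\mathbb E|B|\ge v^{3/2}/(\mathbb EB^4)^{1/2}\gtrsim\sqrt v$. So $\mathbb EV\gtrsim r$ and $\mathbb EV^2\lesssim r^2$, where
$$r=q^{-1}\sqrt{N/n}\asymp\Phi(W_d\wedge n).$$
Apply Lemma 15. ∎

*Remark.* If this encoder is frozen and only the decoder is trained, no tolerance is needed. Every exact minimizer $D'\in\mathcal D$ satisfies $\mathcal W(Q_{D'},Q_D)\le2\hat R(D,E)$. Hence $\mathbb ER(D',E)\ge c'\Phi(W_d\wedge n)-O(n^{-1/\ell})$ for a constant $c'>0$.

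## Appendix D. Supporting Results

**Lemma 16.** Let $n$ independent points of a unit cube have empirical measure $\hat P$ and average law $\bar P$, and let $\delta$ be a dyadic scale. Suppose that at each dyadic scale $h\in[\delta,1/2]$, some $K_h$ dyadic cubes of side $h$ carry all but mass $t_h$ of $\bar P$. Then
$$\mathbb E\mathcal W(\hat P,\bar P)\le\delta+\sum_h2h\big(\sqrt{K_h/n}+2t_h\big).$$
In particular, $\mathbb E\mathcal W(\hat P,\bar P)$ is $O(n^{-1/\ell})$ on $[0,1]^\ell$ for $\ell\ge3$, and $O(n^{-1/2})$ on $[0,1]$.

*Proof.* Proposition 1 of Weed and Bach (2019) gives
$$\mathcal W(\hat P,\bar P)\le\delta+\sum_h2h\sum_C|\hat P(C)-\bar P(C)|,$$
where $C$ ranges over the dyadic cubes of side $h$. On the $K_h$ chosen cubes, use $\mathrm{Var}\,\hat P(C)\le\bar P(C)/n$ and the Cauchy–Schwarz inequality. On the others, use $\mathbb E|\hat P(C)-\bar P(C)|\le2\bar P(C)$. For the last statement, choose all cubes, with $\delta\asymp n^{-1/\ell}$ and $\delta\asymp n^{-1/2}$ respectively. ∎

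**Lemma 17** (cf. Nakada and Imaizumi, 2020, Lemma 21). A class from Definition 1 with at most $W\le n$ weights contains a $1/n$-net, for the uniform norm, of cardinality $\exp(O(W\log^2n))$.

*Proof.* With $L=\kappa\log n$, there are at most $(W+1)^L$ architectures, each with at most $2W$ parameters. The network is $(2Wn^\kappa)^{O(L)}$-Lipschitz in its parameters. Take a parameter grid of mesh $\exp(-C\log^2n)$, and choose one member of the class from each cell that contains one. ∎
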